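\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\smallskip\noindent{\sl #1.}}

\title{Tight Bounds for Forwarding Many Tokens in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$-gossip, in which $k\le n$ tokens must reach all $n$
nodes of a dynamic network. In each round every node broadcasts at
most one token, and an adversary who has seen these choices picks a
connected communication graph. Flooding takes $O(nk)$ rounds, and
Dutta, Pandurangan, Rajaraman, and Sun proved that token forwarding
requires $\Omega(nk/\log n)$.

We close this gap for all $k\ge\log^3 n$: the complexity of
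centralized online token forwarding is $\Theta(nk/\log n)$. Our
algorithm is deterministic and works from every initial distribution.
For $k\ge\log^9 n$ a distributed algorithm attains the same bound,
provided that nodes have identifiers, know $n$, and may attach control
information of unrestricted length to their messages.

We also extend the lower bound to networks that are $c$-vertex
connected in every round. If $c$ is at most a small constant times $n$
and at least an eighth of the node--token pairs are initially missing,
then $\Omega(nk/(c\log(n/c)))$ rounds are necessary. This improves the
$\Omega(nk/(c\log^{3/2}n))$ bound of Haeupler and Kuhn, and our
centralized algorithm matches it whenever $k\ge\log^3(n/c)$.
\end{abstract}

\section{Introduction}
The links of a mobile or wireless network may change faster than its
nodes can discover them. Spanning trees and pipelines, which make
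communication efficient in a static network, are then unavailable, and
one would like to know exactly how much their loss costs.

Kuhn, Lynch, and Oshman~\cite{KLO} proposed a worst-case model for
this question. The node set is fixed and time proceeds in rounds. Each
node commits to a message, after which an adversary selects a
connected graph and the message is delivered to the node's neighbors
in that graph. The changes never have to stop.

A basic task in this model is $k$-gossip: $k$ tokens are placed at
some of the $n$ nodes, and every node must obtain all of them.
Flooding the tokens one after another takes $O(nk)$ rounds. The main
theorem of Dutta, Pandurangan, Rajaraman, and Sun~\cite{DPRS} says
that an algorithm that only stores and forwards tokens needs
$\Omega(nk/\log n)$ rounds, even if it is centralized. These two
bounds leave open whether flooding is optimal.

\subsection{Our results}
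We show that flooding is not optimal, and that the bound
of~\cite{DPRS} is the true complexity unless $k$ is very small. We
work with networks that are $c$-vertex connected in every round. The
model of~\cite{DPRS} is the case $c=1$.
\begin{itemize}
\item For $1\le c\le n/2$, a deterministic centralized online
token-forwarding algorithm solves $k$-gossip from any initial
distribution in
\[
O\left(\frac{nk}{c\log(n/c)}+\frac{nk^{2/3}}{c}\right)
\]
rounds (Theorem~\ref{thm:central}). It never sees the graph of a round
before choosing the broadcasts of that round.
\item A deterministic distributed algorithm achieves this bound with
$k^{8/9}$ in place of $k^{2/3}$ (Theorem~\ref{thm:distributed}). Nodes
and tokens have identifiers, and nodes know $n$ and $c$. As
in~\cite{DPRS}, a message carries at most one token but is otherwise
unrestricted in length.
\item There is a constant $\eps>0$ such that, for $c\le\eps n$ and
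$k\le n$, every online token-forwarding algorithm needs
\[
\Omega\left(\frac{nk}{c\log(n/c)}\right)
\]
rounds from any distribution in which at least $nk/8$ node--token
pairs are missing (Theorem~\ref{thm:lower}). This includes centralized
and randomized algorithms, against an adversary who sees the current
broadcasts.
\end{itemize}
Where the lower bound applies, it is therefore tight for
$k\ge\log^3(n/c)$ in the centralized setting and for $k\ge\log^9(n/c)$
in the distributed one. In particular, if $c=1$ and each node starts
with its own token, the complexity is $\Theta(n^2/\log n)$ in both
settings. For $c=1$ our lower bound coincides with that
of~\cite{DPRS}, and the algorithm is what closes the gap. For general
$c$, both the upper and the lower bound are new.

\subsection{Related work}
Kuhn, Lynch, and Oshman~\cite{KLO} gave the $O(nk)$ upper bound and
its $O(nk/c)$ version for $c$-connected networks. To our knowledge,
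these have remained the best upper bounds for token forwarding against
the adversary considered here. They also proved a lower bound of
$\Omega(n\log k)$ for centralized algorithms, and one of $\Omega(nk)$
for the restricted class of knowledge-based algorithms, to which ours
do not belong.

The $\Omega(nk/\log n)$ bound of~\cite{DPRS} was published, with
further results, by Dutta, Pandurangan, Rajaraman, Sun, and
Viola~\cite{DPRSV}. Haeupler and Kuhn~\cite{HK} extended it to several
tokens per message, interval connectivity, partial dissemination, and
vertex connectivity. For $c$-connected networks they obtained
$\Omega(nk/(c\log^{3/2}n))$ and $\Omega(nk/(c^2\log n))$. Our lower
bound uses the free edges of~\cite{KLO} and the random token
distribution of~\cite{DPRS}. Following~\cite{HK}, we treat that
distribution only as an accounting device. The new part is the
construction of the $c$-connected graph.

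Other work changes the rules. Haeupler and Karger~\cite{HKa} use
network coding to beat flooding against an adversary who does not see
the current random choices. Offline algorithms are studied
in~\cite{DPRS,DPRSV}, oblivious adversaries in~\cite{AALPR}, and
message complexity in~\cite{AKKMP}.

Our algorithm also has antecedents. Forwarding tokens in a priority
order is used in~\cite{KLO}. The ladders of Section~\ref{sec:upper}
are a triangular form of the half-empty configurations
of~\cite{DPRS}, which served there to limit progress and serve here to
force it. The analysis of the symmetric-difference protocol
in~\cite{DPRSV}, for a weaker adversary, exploits the absence of large
all-missing rectangles in a random initial distribution. We need a
similar property and have to create it. To do so we use a quadratic
load-balancing potential, in the spirit of Awerbuch and
Leighton~\cite{AL}.

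\section{Model and problem statement}
\label{sec:model}
Logarithms written $\log$ have base $2$, and all implied constants are
absolute.

\head{The $k$-gossip problem} We have a set $V$ of $n$ nodes and a set
$K$ of $k\le n$ tokens, each initially held by at least one node. A
pair $(v,t)\in V\times K$ is \emph{missing} while $v$ does not hold
$t$, and is \emph{learned} when $v$ first receives $t$. The problem is
solved when no pair is missing.

\head{The online model} In each round, every node either selects one
token that it holds or sends no token. The \emph{strong adversary}
sees these choices and selects an undirected $c$-connected graph on
$V$. Every node then receives, and keeps, the tokens selected by its
neighbors. A graph is $c$-connected if it has more than $c$ nodes and
stays connected whenever fewer than $c$ of them are deleted.

\head{Token-forwarding algorithms} Nodes acquire tokens only in the
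way just described. In a \emph{centralized} algorithm, the selections
are made by a controller that knows $c$ and the present and past token
distributions. In a \emph{distributed} algorithm, each node decides
from its own history. In that case we assume that nodes and tokens
have unique identifiers, that nodes know $n$ and $c$, and that a
message may contain control information of any length. Knowing the
identifier of a token does not count as holding the token.

\smallskip
We use three standard properties of connectivity.

\begin{fact}
\label{fact:conn}
Let $G$ be a $c$-connected graph whose nodes are partitioned into
nonempty sets $A$ and $B$.
\begin{enumerate}
\item[(a)] At least $\min\{c,|B|\}$ nodes of $B$ have a neighbor in
$A$.
\item[(b)] If $|A|,|B|\ge c$, there are $c$ disjoint edges between $A$
and $B$.
\item[(c)] $G$ stays $c$-connected if we add a new node with $c$
neighbors in $G$, or a disjoint $c$-connected graph joined to $G$ by
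$c$ disjoint edges.
\end{enumerate}
\end{fact}
Parts (a) and (c) follow from the definition. Part (b) follows from
K\H{o}nig's theorem, since fewer than $c$ nodes covering all edges
between $A$ and $B$ would disconnect $G$.

\section{Lower bound for $c$-connected networks}
\label{sec:lower}
In this section we prove the $\Omega(nk/(c\log(n/c)))$ bound. The
adversary marks a constant fraction of the pairs in advance, and lets
only $O(c\log(n/c))$ marked pairs be learned per round. Put
\[
p=1/200,\qquad \theta=\lceil p^{-1}\ln(11n/c)\rceil,\qquad
a=\theta c,\qquad \phi(x)=x\ln(11n/x).
\]
The function $\phi$ is increasing on $(0,n]$, and $\phi(n)\le 2.5n$.
We assume $1\le c\le\eps n$ for a sufficiently small constant $\eps$.
Thus $n$ is large and $a+c\le0.09n$.

\begin{lemma}
\label{lem:mark}
If at least $nk/8$ pairs are initially missing, then we can mark a
subset of $V\times K$ so that:
\begin{enumerate}
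\item[(i)] for all nonempty $B\subseteq V$ and $T\subseteq K$, at most
$2p|B||T|+\phi(|B|)+\phi(|T|)$ pairs of $B\times T$ are marked;
\item[(ii)] each token is in at most $n/100$ marked pairs;
\item[(iii)] at least $pnk/16$ marked pairs are initially missing.
\end{enumerate}
\end{lemma}
\begin{proof}
Mark each pair independently with probability $p$. The number $X$ of
marked pairs in $B\times T$ satisfies
$\mathbb{E}[e^X]\le e^{2p|B||T|}$. Hence (i) fails for $B$ and $T$
with probability at most $e^{-\phi(|B|)-\phi(|T|)}$. Since $k\le n$
and $\binom nx e^{-\phi(x)}\le(e/11)^x\le4^{-x}$, these probabilities
sum to at most $1/9$. By Chernoff bounds, (ii) fails with probability
at most $ke^{-pn/3}$ and (iii) with probability at most $e^{-pnk/64}$.
The total is less than $1$ for large $n$.
\end{proof}

Fix such a marking and consider one round. Let $t_v$ be the token sent
by $v$. As in~\cite{DPRS}, a silent node is regarded as sending a
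blank token that all nodes hold. No pair containing the blank token is
marked. Two nodes $u,v$ \emph{conflict} if $(u,t_v)$ or $(v,t_u)$ is
marked, and an edge is \emph{free} if its ends do not conflict. A set
of exactly $a$ nodes is \emph{mixed} if no token, including the blank
one, is sent by more than $c$ of them.

\begin{lemma}
\label{lem:mixed}
If $A$ and $B$ are mixed sets, possibly equal, then at most $a^2/25$
pairs in $A\times B$ conflict.
\end{lemma}
\begin{proof}
Sort $A$ by token sent and deal its nodes cyclically into $c$ groups.
Each group sends $\theta$ distinct tokens. By
Lemma~\ref{lem:mark}(i), the number of marked pairs between $B$ and
these tokens is at most
\[
2pa\theta+2\phi(a)\le 2pa\theta+2a\ln(11n/c)\le4pa\theta.
\]
So $(v,t_u)$ is marked for at most $4pa^2$ pairs $(u,v)\in A\times B$.
The same holds for $(u,t_v)$, and $8p=1/25$.
\end{proof}

\begin{lemma}
\label{lem:round}
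Whatever tokens are sent, there is a $c$-connected graph on $V$ in
which at most $4a$ marked pairs are learned.
\end{lemma}
\begin{proof}
We grow a $c$-connected \emph{core} by means of
Fact~\ref{fact:conn}(c). The \emph{cost} is the number of marked pairs
learned. Free edges cost nothing, and neither do edges between senders
of the same token. Note that if a node set contains no mixed set, and
$n_t$ of its nodes send $t$, then
\begin{equation}
\label{eq:nomixed}
\textstyle\sum_t\min\{c,n_t\}<a.
\end{equation}

\emph{Step 1: the initial core.} Suppose that a mixed set $A$ exists.
Let $A'$ consist of the nodes of $A$ that conflict with at most $a/4$
nodes of $A$. Lemma~\ref{lem:mixed} gives $|A'|\ge0.84a$. In the graph
of free edges on $A'$, any two nodes have at least
$0.84a-a/2-2\ge c$ common neighbors. This graph is therefore
$c$-connected, and we take it as the core. If no mixed set exists,
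then by~\eqref{eq:nomixed} some token has more than $c$ senders, and
we take a clique on them.

\emph{Step 2: free additions.} While some outside node has free edges
to $c$ core nodes, add it with these edges. Afterwards no mixed set
$B$ lies outside the core. Indeed, if one did, we would be in the
first case of Step~1. By Lemma~\ref{lem:mixed}, some node of $B$ would
conflict with at most $a/25$ nodes of $A$, and so would have free
edges to at least $0.8a\ge c$ nodes of $A'$.

\emph{Step 3: popular tokens.} By~\eqref{eq:nomixed}, fewer than
$\theta$ tokens have more than $c$ senders outside the core. For each
such token, form a clique on these senders and join it to the core by
$c$ disjoint edges. This costs at most $2c\theta=2a$ in all, and
by~\eqref{eq:nomixed} it leaves fewer than $a$ nodes outside. Repeat
Step~2, and let $B$ be the set of nodes still outside. If $B$ is
empty, we are done.

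\emph{Step 4: the remaining nodes.} For $v\in B$, let $H_v$ be the set
of core nodes $w$ such that $(v,t_w)$ is marked and $(w,t_v)$ is not.
Since $v$ has fewer than $c$ free edges to the core,
Lemma~\ref{lem:mark}(ii) gives
\[
|H_v|\ge n-a-c-n/100\ge0.9n.
\]
Let $T$ be the set of tokens that form a marked pair with at least
half of the nodes of $B$, and let $x$ be the number of core nodes that
send a token of $T$. Then
\[
0.9n|B|\le\sum_{v\in B}|H_v|\le x|B|+(n-x)|B|/2,
\]
so $x\ge0.8n$. Thus each $H_v$ contains at least $n/2$ senders of
tokens in $T$. Moreover, Lemma~\ref{lem:mark}(i) gives
$|B||T|/2\le|B||T|/100+5n$, whence $|B||T|\le11n$.

For $v\in B$, take the $\min\{|T|,\lceil2c|T|/n\rceil\}$ tokens of $T$
with the most senders in $H_v$. Together they have at least $c$
senders there, and we join $v$ to $c$ of these. The core nodes learn
no marked pair from $v$, and $v$ learns at most $1+2c|T|/n$ tokens. So
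this step costs at most $|B|+22c$. The total cost is at most
$3a+22c\le4a$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is a constant $\eps>0$ such that the following holds for
$1\le c\le\eps n$ and $k\le n$. From any distribution with at least
$nk/8$ missing pairs, a strong adversary restricted to $c$-connected
graphs can force every execution of every online token-forwarding
algorithm to take $\Omega(nk/(c\log(n/c)))$ rounds.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mark}(iii), at least $pnk/16$ marked pairs must be
learned. By Lemma~\ref{lem:round}, the adversary can limit each round
to $4\theta c=O(c\log(n/c))$ of them.
\end{proof}

\section{Online token-forwarding algorithms that beat flooding}
\label{sec:upper}
We give a centralized algorithm in Section~\ref{sec:central} and a
distributed one in Section~\ref{sec:distributed}. Flooding guarantees
about $c$ learned pairs per round, and our aim is an average of
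$c\log(n/c)$. Both algorithms send tokens by a single rule.

\smallskip
\noindent\emph{Priority flooding}: A \emph{list} is a sequence
$(T_1,\dots,T_g)$ of disjoint nonempty token sets. The \emph{rank} of
a node is the least $i$ such that it currently holds a token of $T_i$,
or $g+1$ if there is no such $i$. To \emph{flood} the list for a
round, each node of rank $i\le g$ sends a token of $T_i$, and the
other nodes are silent.

A \emph{stage} is a sequence of rounds whose lists are all fixed when
the stage begins. The controller needs to inspect the distribution
only between stages. The number of stages will matter for the
distributed algorithm.

\begin{lemma}
\label{lem:priority}
Suppose that a list $(T_1,\dots,T_g)$ is flooded for one round.
\begin{enumerate}
\item[(a)] For each $i\le g$, the set $A$ of nodes of rank at most $i$
gains at least $\min\{c,n-|A|\}$ nodes.
\item[(b)] If there are $b\ge2$ ranks with at least $c$ nodes each,
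then at least $bc/2$ pairs are learned.
\end{enumerate}
\end{lemma}
\begin{proof}
On an edge between ranks $i<j$, the node of rank $j$ learns a token of
$T_i$. The set $A$ is nonempty because every token has a holder, so
(a) follows from Fact~\ref{fact:conn}(a). For (b), each of the $b$
rank classes has $c$ disjoint edges leaving it, by
Fact~\ref{fact:conn}(b). These edges yield $c$ distinct learned pairs.
A pair $(v,t)$ with $t\in T_i$ can be counted only for rank $i$ and
for the rank of $v$.
\end{proof}

A \emph{ladder of height $g$} is a list $(T_1,\dots,T_g)$ together
with disjoint node sets $W_1,\dots,W_g$ of size $2c$, such that each
node of $W_i$ holds a token of $T_i$. Its \emph{gap} is the set of
pairs $\bigcup_{j<i}W_i\times T_j$. A ladder forces rapid progress
until many pairs of its gap have been learned, and learning those
pairs is progress too.

\begin{lemma}
\label{lem:ladders}
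Suppose that $\ell$ ladders of height $g\ge4$ have disjoint gaps, and
that all pairs in these gaps were missing at some past or present time
$\tau$. Once each of their lists has been flooded for one round, at
least $\ell gc/8$ pairs have been learned since time $\tau$.
\end{lemma}
\begin{proof}
Consider a ladder just before its round. If at least $g/2$ of the sets
$W_i$ contain $c$ nodes of rank $i$, then at least $gc/4$ pairs are
learned in that round, by Lemma~\ref{lem:priority}(b). Otherwise, more
than $g/2$ of the sets $W_i$ contain more than $c$ nodes of rank less
than $i$, so at least $gc/2$ pairs of the gap have been learned since
time $\tau$. One of these two cases applies to at least $\ell/2$
ladders, and within either case no pair is counted twice.
\end{proof}

\subsection{An $O(nk/(c\log(n/c))+nk^{2/3}/c)$ round centralized
algorithm}
\label{sec:central}
For $S\subseteq K$, let $E(S)$ be the set of nodes that hold no token
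of $S$. We call $R\times S$ a \emph{missing rectangle} if
$R\subseteq E(S)$. When many pairs are missing but all missing
rectangles are small, ladders can be found greedily
(Lemma~\ref{lem:dense}). Inside a large missing rectangle we
manufacture ladders, by giving different tokens to different nodes
(Lemma~\ref{lem:scatter}). The progress they force pays for their
construction (Lemma~\ref{lem:rectangles}).

In these three lemmas, $q$ is a prime that exceeds a sufficiently
large absolute constant and satisfies $4^q\le n/c$. We put
\[
\sigma=64q^2,\qquad s=\sigma q=64q^3.
\]

The difficulty in giving different tokens to different nodes is that
the adversary can deliver every new token to the same few nodes. We
overcome it by maintaining an assignment of nodes to tokens they hold,
and revising it as one does along an augmenting path. When an assigned
node receives a new token, it gives up its old one to a node that has
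received that token in the meantime.

\begin{lemma}
\label{lem:scatter}
Let $R\times S$ be a missing rectangle with $|S|>\sigma$ and
$N:=|R|\ge256\sigma^2c$. Suppose that
\begin{equation}
\label{eq:stable}
|E(S\setminus U)|\le8N\quad\text{for every $U\subseteq S$ with
$|U|\le\sigma$.}
\end{equation}
Then, in at most $9N/c$ rounds and $O(q^4)$ stages, we can ensure that
\begin{enumerate}
\item[(a)] every node of $R$ holds a token of $S$, and
\item[(b)] there are disjoint sets $R_1,\dots,R_{q^2}\subseteq R$,
each of size at least $8N/\sigma$, and disjoint sets
$S_1,\dots,S_{q^2}\subseteq S$, such that every node of $R_i$ holds a
token of $S_i$.
\end{enumerate}
This remains true if arbitrary additional pairs are learned between
the rounds of the procedure.
\end{lemma}
\begin{proof}
Throughout the proof, $E(\cdot)$ refers to the distribution at the
start. Set
\[
m=\lceil8N/\sigma\rceil,\qquad
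\Delta=c\left\lfloor\frac{N}{256\sigma^2c}\right\rfloor,
\qquad\text{so that}\quad
\frac{N}{512\sigma^2}\le\Delta\le\frac{N}{256\sigma^2}.
\]
We maintain a growing set $U\subseteq S$. The nodes of
$E(S\setminus U)$ are called \emph{inner}. They include $R$, and an
inner node stays inner. Some inner nodes are \emph{assigned}, each to
one token of $S$ that it holds. The \emph{load} $w(t)$ is the number
of nodes assigned to $t$, and the \emph{excess} of $t$ is
$\lambda(t)=\max\{w(t)-m,0\}$. Initially $U$ is empty and no node is
assigned. We show that after $j$ steps every token outside $U$ has
load less than $m$, exactly $j\Delta$ nodes are assigned, and
\begin{equation}
\label{eq:invariant}
m|U|\le j\Delta\le8N,\qquad
\sum_t\lambda(t)^2\le2j\sigma\Delta^2.
\end{equation}
In particular $|U|\le\sigma$, so $S\setminus U$ is nonempty and there
are at most $8N$ inner nodes. We perform a step whenever at least
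$\Delta$ inner nodes are unassigned.

\emph{One step.} Write $U=\{t_2,\dots,t_g\}$ in order of nondecreasing
load, where $g=|U|+1$. Let $T_1=S\setminus U$, and let $T_i=\{t_i\}$
for $i\ge2$. Give a node \emph{level} $1$ if it is not inner, level
$i$ if it is assigned to a token of $T_i$, and level $g+1$ otherwise.
The rank of each node is at most its level. Flood $(T_1,\dots,T_g)$
for $\Delta/c$ rounds, as one stage.

Now associate with each node the possibly empty interval of integers
\[
\{i:\ \text{its new rank}\le i<\text{its level}\}.
\]
At least $\Delta$ nodes have level $g+1$. So by
Lemma~\ref{lem:priority}(a), for each $i\le g$ the nodes of new rank
at most $i$ outnumber those of level at most $i$ by at least $\Delta$.
In other words, each $i\in\{1,\dots,g\}$ lies in at least $\Delta$
intervals. Select an inclusion-minimal set of nodes whose intervals
still have this property, and let $x_i$ be the number of selected
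intervals that contain $i$. Then
\begin{equation}
\label{eq:cover}
\Delta\le x_i\le2\Delta,\qquad x_1=x_g=\Delta.
\end{equation}
To see this, consider the selected intervals containing $i$. The
$\Delta$ that reach farthest left and the $\Delta$ that reach farthest
right make any other one redundant. For $i=1$ the latter suffice, and
for $i=g$ the former.

Assign each selected node to a token of $T_i$ that it holds, where $i$
is its new rank, replacing any previous assignment. Selected nodes
have level greater than $1$, so they are inner. Finally, add to $U$
every token whose load is now at least $m$.

\emph{The invariants.} Let $d(t)$ be the change in the load of $t$.
The total load of $T_1\cup\dots\cup T_i$ rises by exactly $x_i$. By
\eqref{eq:cover}, the number of assigned nodes rises by $\Delta$. All
assigned nodes were inner at the start of the step, so there are at
most $8N$ of them. No load in $T_1$ falls, and these loads rise by
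$\Delta$ in total. A token enters $U$ only after gaining load at least
$m$ while in $T_1$. This proves the first part
of~\eqref{eq:invariant}.

For $i\ge2$ we have $d(t_i)=x_i-x_{i-1}\in[-\Delta,\Delta]$. Hence
$\sum_t d(t)^2\le g\Delta^2\le2\sigma\Delta^2$. Let $\lambda$ denote
the excesses before the step, and put $\lambda_1=0$ and
$\lambda_i=\lambda(t_i)$ for $i\ge2$. This sequence is nondecreasing,
and the tokens of $T_1$ have no excess. By~\eqref{eq:cover},
\[
\sum_t\lambda(t)d(t)=\sum_{i=2}^g\lambda_i(x_i-x_{i-1})
=\lambda_gx_g-\sum_{i=1}^{g-1}(\lambda_{i+1}-\lambda_i)x_i\le0.
\]
The new excess of $t$ is at most $|\lambda(t)+d(t)|$. So the sum of
squared excesses rises by at most $2\sigma\Delta^2$, which proves the
second part of~\eqref{eq:invariant}.

\emph{Conclusion.} By~\eqref{eq:invariant}, the process stops after at
most $8N/\Delta=O(q^4)$ steps and $8N/c$ rounds. A node that holds no
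token of $S$ is inner and unassigned, so fewer than $\Delta$ such
nodes remain. Flooding the list $(S)$ for $\Delta/c\le N/c$ further
rounds gives (a).

At the end we have
$\sum_t\lambda(t)^2\le16\sigma N\Delta\le N^2/(16\sigma)$. Only tokens
of $U$ have positive excess, so the total excess is at most $N/4$ by
the Cauchy--Schwarz inequality. Cancel at most $N/4$ assignments to
make every load at most $m$, and cancel all assignments of nodes
outside $R$. Since $\Delta\le N/4$, at least $N/2$ nodes of $R$ remain
assigned. Form $S_1,S_2,\dots$ greedily, closing a set as soon as its
total load reaches $m$. Each set has load less than $2m$, and
$2mq^2\le32Nq^2/\sigma=N/2$, so we obtain at least $q^2$ sets. Taking
$R_i$ to be the set of nodes assigned to tokens of $S_i$ gives (b).
\end{proof}

\begin{lemma}
\label{lem:rectangles}
From any distribution with at most $M$ missing pairs, in $O(M/(cq))$
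rounds and $O(kq^5)$ stages we can reach a distribution in which
\begin{equation}
\label{eq:spread}
|E(S)|\le8n2^{-q}\quad\text{for every set $S$ of $s$ tokens.}
\end{equation}
\end{lemma}
\begin{proof}
We consider only missing rectangles $R\times S$ with $|S|\le s$, and
define the \emph{score} of such a rectangle as $|R|2^{|S|/\sigma}$.
Initially all scores are at most $2^qn$, and it suffices to make them
at most $8n$. We use one phase for each
$Z=2^qn,2^{q-1}n,\dots,16n$. The phase starts with all scores at most
$Z$, and we will show that it ends with all scores at most $Z/2$.

A phase consists of $4k$ \emph{passes}. At the start of a pass, choose
a maximal family $\mathcal F$ of missing rectangles of score at least
$Z/4$ whose node sets are pairwise disjoint. Each
$R\times S\in\mathcal F$ satisfies the hypotheses of
Lemma~\ref{lem:scatter}. Indeed, its score is at least $4n$, so
$|S|>\sigma$ and
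$|R|\ge4n2^{-q}\ge2^{q+2}c\ge256\sigma^2c$. Also, for $U\subseteq S$
with $|U|\le\sigma$,
\[
|E(S\setminus U)|\,2^{|S|/\sigma-1}\le Z\le4|R|\,2^{|S|/\sigma},
\]
which is~\eqref{eq:stable}. Run the procedures of
Lemma~\ref{lem:scatter} for all members of $\mathcal F$ together, by
concatenating their $j$th stages into a single stage for each $j$.

Next, for each $R\times S\in\mathcal F$, index the resulting pairs
$(R_i,S_i)$ by the points $z$ of the affine plane $\mathbb F_q^2$.
From each $R_z$ take disjoint subsets $R_{z,1},\dots,R_{z,b}$ of size
$2c$, where
\[
b=\lfloor4|R|/(\sigma c)\rfloor\ge2|R|/(\sigma c).
\]
For each of the $q^2$ nonvertical lines and each $j\le b$, the sets
$S_z$ and $R_{z,j}$, with $z$ running along the line, form a ladder of
height $q$. This gives $q^2b\ge|R|/(32c)$ ladders for the rectangle.
The pass ends with a stage that floods the list of each ladder, for
all members of $\mathcal F$, for one round.

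\emph{Cost.} Let $\ell$ be the number of ladders in a pass. Their gaps
lie in the rectangles of $\mathcal F$, so they were missing when the
pass began. The gaps are also disjoint. If $(v,t)$ lies in a gap, then
$v$ determines the rectangle, the index $j$, and one point of the
line, while $t$ determines a different point of the line. By
Lemma~\ref{lem:ladders}, at least $\ell qc/8$ pairs are learned during
the pass. The pass takes at most
$\ell+\sum_{\mathcal F}9|R|/c\le289\ell$ rounds. All passes together
therefore take $O(M/(cq))$ rounds. There are at most $4kq$ passes,
each with $O(q^4)$ stages.

\emph{Correctness.} Suppose that $E(S)\times S$ has score greater than
$Z/2$ at the end of the phase. Put $y=Z2^{-|S|/\sigma}$, and let $E_0$
be the set $E(S)$ at the start of the phase, so that $|E_0|\le y$. At
the start of every pass, $E(S)\subseteq E_0$ has more than $y/2$
nodes. By maximality, fewer than $y/4$ of them lie outside the node
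sets of $\mathcal F$. By Lemma~\ref{lem:scatter}(a), more than $y/4$
nodes of $E_0$ thus learn a token in each pass. Over $4k$ passes, more
than $ky\ge k|E_0|$ pairs of $E_0\times K$ are learned, which is
impossible.
\end{proof}

Nodes never lose tokens, so~\eqref{eq:spread} continues to hold once
it has been reached.

\begin{lemma}
\label{lem:dense}
Let $q^{-2}\le\delta\le1$ and $\delta k\ge4s$. From any distribution
that satisfies~\eqref{eq:spread} and has at most $M$ missing pairs, we
can reduce the number of missing pairs to at most $\delta nk$ in
$O(M\log(4/\delta)/(cq))$ rounds and $O(M/(\delta n))$ stages.
\end{lemma}
\begin{proof}
Let $g=\lfloor q/(2\log(4/\delta))\rfloor$, which is at least $4$
because $q$ is large. Call a node \emph{needy} if it misses at least
$\delta k/2$ tokens. We claim that every set $X_0$ of at least
$\delta n/4$ needy nodes contains the node sets of a ladder of height
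$g$ whose gap is entirely missing.

Let $1\le i\le g$, and suppose that we have $X_{i-1}\subseteq X_0$
with
\[
|X_{i-1}|\ge(\delta/4)^in\ge2^{-q/2}n>9n2^{-q}.
\]
By averaging, at least $\delta k/4\ge s$ tokens are each missing at a
$\delta/4$ fraction or more of $X_{i-1}$. Let $S$ consist of $s$ such
tokens. If each had fewer than $2c$ holders in $X_{i-1}$, then
$|E(S)|>9n2^{-q}-2cs\ge8n2^{-q}$, where we used $c\le n4^{-q}$ and
$2s\le2^q$. This contradicts~\eqref{eq:spread}. So some $t_i\in S$ has
a set $W_i\subseteq X_{i-1}$ of $2c$ holders. Let $T_i=\{t_i\}$, and
let $X_i$ be the set of nodes of $X_{i-1}$ that miss $t_i$. Then
$|X_i|\ge(\delta/4)|X_{i-1}|$, and the construction continues. The
nodes of $W_i$ hold $t_i$ and miss $t_1,\dots,t_{i-1}$. Hence the
tokens are distinct, the sets $W_i$ are disjoint, and the gap is
missing. This proves the claim.

While more than $\delta nk$ pairs are missing, at least $\delta n/2$
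nodes are needy. Choose a maximal family of node-disjoint ladders of
height $g$ with missing gaps, and use one stage to flood each of their
lists for a round. By the claim, the family covers at least
$\delta n/4$ nodes, so its size $\ell$ satisfies
$2cg\ell\ge\delta n/4$. By Lemma~\ref{lem:ladders}, at least
$\ell gc/8\ge\delta n/64$ pairs are learned in these $\ell$ rounds.
Altogether we use at most $8M/(gc)$ rounds and $64M/(\delta n)$
stages.
\end{proof}

Algorithm~\ref{alg:main} alternates the last two procedures. Its
parameter $h$ is the intended speedup over flooding, and $h_0$ denotes
a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{$O(nk/(ch))$ round online algorithm}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A real number $h$ with $h_0\le h\le\log(n/c)$ and
$k\ge256h^3$.
\ENSURE Every node holds every token.
\FOR{$j=1$ to $J=\lceil\log_8h\rceil$}
\STATE Let $\delta_j=8^{-j}$, and choose a prime $q_j$ in
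$[h2^{-j-1},h2^{-j}]$.
\STATE Run the procedure of Lemma~\ref{lem:rectangles} with $q=q_j$.
\STATE Run the procedure of Lemma~\ref{lem:dense} with $q=q_j$ and
$\delta=\delta_j$.
\ENDFOR
\STATE In one final stage, flood the list $(\{t\})$ for
$\lceil|E(\{t\})|/c\rceil$ rounds, for each token $t$ in turn.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:main}
If $h_0\le h\le\log(n/c)$ and $k\ge256h^3$, then
Algorithm~\ref{alg:main} solves $k$-gossip in $O(nk/(ch))$ rounds and
$O(kh^5)$ stages.
\end{lemma}
\begin{proof}
The primes $q_j$ exist by Bertrand's postulate. Since $8^J\le8h$, we
have $h^{2/3}/4\le q_j\le h/2$. Hence $q_j$ is large, and
\[
4^{q_j}\le n/c,\qquad \delta_j\ge1/(8h)\ge q_j^{-2},\qquad
\delta_jk\ge256q_j^3.
\]
These are the conditions that Lemmas~\ref{lem:rectangles}
and~\ref{lem:dense} place on the parameters. Iteration $j$ begins with
at most $8^{1-j}nk$ missing pairs. It therefore takes
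\[
O\left(\frac{8^{-j}nk\cdot j}{c\,h2^{-j}}\right)
=O\left(j4^{-j}\cdot\frac{nk}{ch}\right)
\]
rounds and $O(kq_j^5)$ stages. Summing over $j$ gives the stated
bounds for the loop. After the loop at most $nk/h$ pairs are missing.
By Lemma~\ref{lem:priority}(a), the final stage delivers all of them,
and it takes at most $nk/(ch)+k\le2nk/(ch)$ rounds.
\end{proof}

\begin{theorem}
\label{thm:central}
For $1\le c\le n/2$, a deterministic centralized online
token-forwarding algorithm solves $k$-gossip in $c$-connected dynamic
networks, from any initial distribution and against a strong
adversary, in $O(nk/(c\log(n/c))+nk^{2/3}/c)$ rounds.
\end{theorem}
\begin{proof}
Let $h=\min\{\log(n/c),(k/256)^{1/3}\}$. If $h\ge h_0$, apply
Lemma~\ref{lem:main}. Otherwise flood each token for
$\lceil n/c\rceil$ rounds. Either way we use $O(nk/(ch))$ rounds.
\end{proof}

\subsection{An $O(nk/(c\log(n/c))+nk^{8/9}/c)$ round distributed
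algorithm}
\label{sec:distributed}
A node can carry out a stage on its own once it knows the lists. It
remains to replace the controller's inspections. Each will cost
$O(n/c)$ rounds, so we share them among many small instances.

\begin{theorem}
\label{thm:distributed}
Let $1\le c\le n/2$. Suppose that nodes and tokens have unique
identifiers, nodes know $n$ and $c$, and messages may carry
unrestricted control information besides one token. Then a
deterministic distributed token-forwarding algorithm solves $k$-gossip
in $c$-connected dynamic networks, from any initial distribution and
against a strong adversary, in $O(nk/(c\log(n/c))+nk^{8/9}/c)$ rounds.
\end{theorem}
\begin{proof}
In a \emph{census}, each node writes a record containing its own
identifier and the identifiers of the tokens it holds. For
$\lceil n/c\rceil$ rounds, all nodes then broadcast every record of
this census that they have seen, and no token is sent. By
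Fact~\ref{fact:conn}(a), every node learns the current distribution.
The algorithm begins with a census, which in particular reveals $k$.

Let $h=\min\{\log(n/c),k^{1/9}\}$. If $h<h_0$, flood the tokens one at
a time. Otherwise let $k_0=\lceil256h^3\rceil\le k$, and partition the
tokens by identifier into groups of size between $k_0$ and $2k_0$. Run
a separate copy of Algorithm~\ref{alg:main} for each group. By
Lemma~\ref{lem:main}, each copy has $O(h^8)$ stages.

For $j=1,2,\dots$, the nodes execute the $j$th stage of every
unfinished copy, one copy after another, and then take a census. All
nodes have the same census results and break ties by the same fixed
rule. They therefore compute the same lists, and they agree on when to
stop. The stages take $O(nk/(ch))$ rounds in total. The censuses take
$O(h^8n/c)$ rounds, which is also $O(nk/(ch))$ because $h^9\le k$.
\end{proof}

Combining Theorems~\ref{thm:lower}, \ref{thm:central},
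and~\ref{thm:distributed} gives the tight bound.

\begin{corollary}
Let $1\le c\le\eps n$ and $\log^3(n/c)\le k\le n$. From any
distribution with at least $nk/8$ missing pairs, the optimal number of
rounds for centralized online token forwarding against a strong
adversary in $c$-connected networks is
\[
\Theta\left(\frac{nk}{c\log(n/c)}\right).
\]
If $k\ge\log^9(n/c)$, the same holds for distributed algorithms under
the assumptions of Theorem~\ref{thm:distributed}.
\end{corollary}

\section{Conclusion and open questions}
We have shown that the $\Omega(nk/\log n)$ bound for centralized token
forwarding against a strong adversary is tight for
$\log^3n\le k\le n$, and we have found the corresponding tight bound
for every vertex connectivity up to $\eps n$. Our results do not
settle the complexity for smaller $k$. For $c=1$ and $k<\log^3n$, it
lies between $\Omega(n\log k+nk/\log n)$, by~\cite{KLO,DPRS}, and
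$O(nk^{2/3})$.

We have also counted only rounds. The distributed algorithm sends long
control messages, and it would be interesting to attain its bound with
$O(\log n)$ control bits per message. Finally, the rectangles of
Lemma~\ref{lem:rectangles} can be found by exhaustive search over
token sets, but we do not claim that the local computation takes
polynomial time.

\end{document}
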